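# Modularity maximization in the Gaussian mixture block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian mixture block model of Li and Schramm is a random graph with two communities. Its vertices carry hidden vectors drawn from $\frac12\mathcal N(\mu e_1,I_d/d)+\frac12\mathcal N(-\mu e_1,I_d/d)$, and its edges record large inner products. We ask whether modularity maximization, which chooses the number of communities for itself, finds the two that are there.

We show that in high dimension it does so if and only if $\mu\sqrt d\ge m_\star=0.6573\ldots$, where $m_\star$ solves $\varphi(m)=m(2\Phi(m)-1)$. At and above this threshold, every near-optimal partition attains the Bayes error of the hidden mixture. Below it, every near-optimal partition has at least three parts of linear size, and no merging of its parts restores the Bayes partition. Minimum bisection, in contrast, attains the Bayes error at every positive value of $\mu\sqrt d$. The main step is a sharp inequality for partitions of a Gaussian mixture, which we derive from the Gaussian propeller bound and Gaussian isoperimetry.

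## 1 Introduction

A method for clustering real networks has to decide how many communities to report. Modularity maximization [NG04], one of the most widely used methods, decides implicitly: it scores every partition of the vertices, with any number of parts, and returns the best one. Guarantees that it finds planted communities come mostly from block models, where the communities are essentially the only structure present.

Li and Schramm [LS23] proposed the *Gaussian mixture block model* (GMBM) as a more realistic benchmark. Each vertex has $d$ latent features, and only one direction in feature space is related to the communities. Part of their motivation is that combinatorial objectives may be poor proxies for community structure. Their results, however, concern spectral algorithms, and we know of no analysis of such objectives in their model.

Here we analyze modularity. The $d-1$ irrelevant features do not average out. They reward a partition for collecting vertices near the boundary between the two communities into a spurious third one. We determine exactly when this reward exceeds its cost.

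### 1.1 Our results

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\Psi=1-\Phi$.

**Definition 1.1** (GMBM [LS23]). Draw independent uniform labels $x_1,\dots,x_n\in\{\pm1\}$ and independent vectors $u_i\sim\mathcal N(x_i\mu e_1,I_d/d)$. The graph $G$ on $[n]$ joins $i\ne j$ when $\langle u_i,u_j\rangle\ge\tau$, where $\tau$ is calibrated to give edge probability $p$.

Throughout, $\mu=m/\sqrt d$ for a constant $m\ge0$. Let $V_\pm=\{i:\pm u_i(1)>0\}$. We call $\{V_+,V_-\}$ the *Bayes bisection*. It mislabels a $\Psi(m)+o(1)$ fraction of the vertices, which is optimal even if the $u_i$ are observed.

**Definition 1.2** (Modularity). Let $A$ be the adjacency matrix of $G$ and $W=\mathbf 1^\top A\mathbf 1$. The modularity of a partition $\mathcal P$ of $[n]$ is
$$Q(\mathcal P)=\frac1W\sum_{S\in\mathcal P}\sum_{i,j\in S}\Big(A_{ij}-\frac{\deg(i)\deg(j)}{W}\Big),$$
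and $Q^*=\max_{\mathcal P}Q(\mathcal P)$.

The *distance* between two partitions is the least number of vertices that must be moved to turn one into the other.

**Problem 1.3.** For which $m$ are the maximizers of $Q$ within distance $o(n)$ of the Bayes bisection?

We always assume that
$$p\le\tfrac12-\Omega(1),\qquad \log^3(1/p)\ll d\ll np\log(1/p).\tag{1}$$
The upper limit is the scale at which recovery of the latent geometry becomes impossible [MZ24]. Define
$$M(m)=\mathbb E|\mathcal N(m,1)|=2\varphi(m)+m(2\Phi(m)-1).$$
Since $M$ increases and $\varphi$ decreases on $[0,\infty)$, the equation
$$M(m_\star)=3\varphi(m_\star)$$
has a unique positive root, $m_\star=0.6573\ldots$

**Theorem 1.4** (Sharp threshold). *Assume (1). The following hold with high probability.*

*(a) If $m\ge m_\star$, every partition with $Q(\mathcal P)\ge(1-o(1))Q^*$ is within distance $o(n)$ of the Bayes bisection.*

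*(b) If $m<m_\star$, there is $c=c(m)>0$ such that every partition with $Q(\mathcal P)\ge(1-c)Q^*$ has at least three parts of size at least $cn$. Every such partition is also at distance at least $cn$ from every refinement of the Bayes bisection.*

So below the threshold, modularity does more than subdivide the two sides of the Bayes bisection: its parts straddle the boundary. The threshold depends on neither $p$ nor $d$, and a denser graph does not help.

**Theorem 1.5** (Optimal value). *Assume (1). With high probability,*
$$Q^*=(F(m)+o(1))\,\frac{\varphi(\tau\sqrt d)}{p\sqrt d},$$
*where $F$ is defined in Section 2. We have $F(m)=M(m)^2/2$ for $m\ge m_\star$, and $F(m)>M(m)^2/2$ for $m<m_\star$.*

The failure below $m_\star$ comes entirely from leaving the number of parts free.

**Theorem 1.6** (Two-way objectives). *Assume (1) and let $m>0$. With high probability, every maximizer of $Q$ among two-part partitions is within distance $o(n)$ of the Bayes bisection. For even $n$, so is every minimum bisection.*

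### 1.2 Related work

**Gaussian mixture block model.** Li and Schramm [LS23] prove almost exact recovery by a spectral algorithm when $\mu\sqrt d\to\infty$, in a range of dimensions that is polylogarithmically narrower than (1). Fernandez and Zhu [FZ26] sharpen the spectral estimates and obtain exact recovery by semidefinite programming for $\mu^2d\gtrsim\log n$, up to moderate separation. Both papers approximate the adjacency matrix by its linear term, and we use the same idea. Neither considers modularity or clustering at constant $\mu\sqrt d$.

**Modularity of geometric graphs.** The closest earlier work is by Davis and Sethuraman [DS18]. In fixed dimension, with a bounded number of parts, they show that optimal partitions converge to solutions of a perimeter problem. In our regime the limit is a first-moment problem, and the number of parts is unrestricted.

**The propeller problem.** At $m=0$, our limiting problem is the propeller problem of Khot and Naor [KN09], which arose in kernel clustering. They conjectured that three planar sectors of angle $120^\circ$ are optimal. This was proved in $\mathbb R^3$ by Heilman, Jagannath and Naor [HJN13], and in every dimension in a recent preprint with a Lean formalization [OAI26]; see also [Hei26]. That bound is our only non-classical input. It does not locate $m_\star$ by itself, because it is tight at the propeller and we need an inequality that is tight at a half-space.

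**Comparison to the stochastic block model.** In block models, modularity maximization with the correct number of parts is consistent under assortativity conditions [BC09, ZLZ12]; see [BGH+26] for its optimization landscape. Its familiar defects are the merging of small communities [FB07] and the fitting of noise, which gives Erdős–Rényi graphs modularity of order $(np)^{-1/2}$ [MS20]. The effect in Theorem 1.4(b) is different. It involves parts of linear size and is present at the population level.

### 1.3 Directions for future research

1. *Identify the optimum below the threshold.* We prove that it has at least three large parts. We expect exactly three, forming a planar partition that opens from a thin wedge at $m_\star$ to the propeller at $m=0$.
2. *Analyze local search.* Our theorems describe the objective. We do not prove that heuristics such as Louvain reach its near-maximizers.

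## 2 Technical overview

Put $X_i=\sqrt d\,u_i$. These vectors have the law $\nu_m$ of $X=(\xi,g)$, where $\xi\sim\frac12\mathcal N(m,1)+\frac12\mathcal N(-m,1)$ and $g\sim\mathcal N(0,I_{d-1})$ are independent.

**Reduction to first moments.** For $S\subseteq[n]$ let $\hat z(S)=\frac1n\sum_{i\in S}X_i$, and let $\hat F(\mathcal P)=\sum_{S\in\mathcal P}\|\hat z(S)\|^2$.

**Proposition 2.1.** *Assume (1), and let $\lambda=\varphi(\tau\sqrt d)/\sqrt d$. With high probability, uniformly over all partitions,*
$$Q(\mathcal P)=\frac\lambda p\big(\hat F(\mathcal P)+o(1)\big).$$

A *soft partition* is a finite list of measurable functions $f_j\ge0$ on $\mathbb R^d$ with sum $1$. Its moments are $z_j=\mathbb E[Xf_j(X)]$, and its *value* is $\sum_j\|z_j\|^2$. Let $F(m)$ be the supremum of the value over all soft partitions in all dimensions. We normalize by
$$(s_j,y_j)=\frac{2z_j}{M(m)}\in\mathbb R\times\mathbb R^{d-1},\qquad \epsilon=2-\sum_js_j^2,\qquad T=\sum_j\|y_j\|^2.$$
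The value is then $\frac14M(m)^2(2-\epsilon+T)$, and the partition by the sign of $\xi$ has $\epsilon=T=0$. Thus $\epsilon$ is the loss in the community direction, and $T$ is the gain in the other directions.

**Theorem 2.2.** *If $m\ge m_\star$, every soft partition satisfies $T\le\epsilon-10^{-5}\epsilon^2$. If $m<m_\star$, some partition into three parts has $T>\epsilon$.*

**Where the threshold comes from.** Make the thin wedge $\{|\xi|<\delta g_1\}$ into a third part. As $\delta\to0$, this gives $T/\epsilon\to3\varphi(m)/M(m)$. The work lies in showing that no other partition, with any number of parts, becomes profitable first.

**An inequality for a single Gaussian.** We deduce Theorem 2.2 from the following statement about $m=0$. The wedge shows that its coefficient $3/2$ is optimal.

**Proposition 2.3.** *For $m=0$, every soft partition satisfies*
$$T\le\max\Big\{1.46\,\epsilon,\ \tfrac32\epsilon-\tfrac2{15}\epsilon^2\Big\}.$$

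The main obstacle is that many thin parts might together outperform one wedge. Gaussian isoperimetry shows that such an advantage would survive widening the parts. When the wedge reaches $120^\circ$, it would contradict the propeller bound.

**Returning to the mixture.** We apply Proposition 2.3 twice. A comparison in convex order excludes partitions far from the bisection. A comparison of densities, accurate to second order at $\xi=0$, excludes the rest.

## 3 Preliminaries and notation

We write $a\ll b$ for $a=o(b)$. Implicit constants may depend on $m$ and on the gap between $p$ and $1/2$. We write $\gamma=\nu_0$ for standard Gaussian measure. For a matrix, $\|E\|_{\infty\to1}$ is the maximum of $v^\top Ew$ over $v,w\in[-1,1]^n$. For a kernel on a probability space, it is the corresponding supremum over functions bounded by $1$.

We use symmetrization and the contraction principle for Rademacher sums [LT91], as well as the following results.

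**Propeller bound** [OAI26, Theorem 1.1]. *Every finite measurable partition $(A_j)$ of $\mathbb R^d$ satisfies $\sum_j\|\int_{A_j}x\,d\gamma\|^2\le9/(8\pi)$.*

Partitioning by the largest score and applying Cauchy–Schwarz gives the dual form [KN09]: for $X\sim\gamma$ and any vectors $v_j$,
$$\sqrt{2\pi}\,\mathbb E\max_j\langle v_j,X\rangle\le\tfrac32\Big(\sum_j\|v_j\|^2\Big)^{1/2}.\tag{2}$$
Note that $2/M(0)=\sqrt{2\pi}$. Taking $v_j=z_j$ in (2) shows that soft partitions at $m=0$ satisfy
$$2-\epsilon+T\le9/4.\tag{3}$$

**Gaussian isoperimetry** [ST74, Bor75]. *If $H$ is $1$-Lipschitz and $\gamma(H\le t)\ge\Phi(t)$, then $\gamma(H\le t')\ge\Phi(t')$ for all $t'\ge t$.*

**Strassen's theorem** [Str65]. *If $U,U'$ are integrable and $\mathbb E\psi(U)\le\mathbb E\psi(U')$ for all convex $\psi$, they can be coupled so that $\mathbb E[U'\mid U]=U$.*

**Spherical caps** [AH12, Chapter 2]. A coordinate of a uniform point of $S^{d-1}$ has density $\omega(s)=C_d(1-s^2)^{(d-3)/2}$, with $C_d\sim\sqrt{d/2\pi}$. By the Funk–Hecke and Rodrigues formulas, the kernel $\mathbb 1[\langle\theta,\theta'\rangle\ge s]$ acts on harmonics of degree $\ell$ by a scalar $\lambda_\ell(s)$, where
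$$\lambda_0(s)=\int_s^1\omega,\qquad\lambda_1(s)=\frac{(1-s^2)\,\omega(s)}{d-1},\qquad\lambda_\ell(s)=\lambda_1(s)P_{\ell-1}(s).$$
Here $P_\ell$ is the Gegenbauer polynomial for dimension $d+2$ with $P_\ell(1)=1$. Laplace's formula reads $P_\ell(s)=\mathbb E(s+i\sqrt{1-s^2}\,\zeta)^\ell$, where $\zeta$ is a coordinate of a uniform point of $S^d$. Hence
$$|\lambda_\ell(s)|\le\lambda_1(s)\sqrt{s^2+1/d}\qquad(\ell\ge2).\tag{4}$$

## 4 Proofs of the main results

### 4.1 Moments inside a half-space

In this subsection and the next, $m=0$. For a soft partition define
$$a_j=\sqrt{2\pi}\,\mathbb E[\xi_+f_j],\qquad b_j=\sqrt{2\pi}\,\mathbb E[\xi_-f_j],\qquad y_j^\pm=\sqrt{2\pi}\,\mathbb E[gf_j;\,\pm\xi>0].$$
Then $\sum a_j=\sum b_j=1$, $s_j=a_j-b_j$ and $y_j=y_j^++y_j^-$. A set $R$ used as a subscript means a sum over $j\in R$.

Let $\eta(a)=\sqrt{a(1-a)}$ for $a\le\frac14$, continued by its tangent line $\eta(a)=(a+\frac12)/\sqrt3$ for $a\ge\frac14$. Thus
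$$3\eta(a)^2=3a(1-a)+4(a-\tfrac14)_+^2,\qquad\eta'\ge1/\sqrt3.\tag{5}$$

**Lemma 4.1.** *For every set $R$ of indices,*

*(i) $\|y_R^+\|^2\le a_R(1-a_R)$;*

*(ii) $2\sum_{j\in R}\|y_j^+\|^2+\|y_R^+\|^2\le3\eta(a_R)^2$.*

*The same holds with $(y^-,b)$ in place of $(y^+,a)$.*

*Proof.* (i) We have $(1-2a_R,-2y_R^+)=\sqrt{2\pi}\,\mathbb E[X(1-2f_R);\xi>0]$. The inner product of this vector with a unit vector $\theta$ is at most $\sqrt{2\pi}\,\mathbb E[|\langle\theta,X\rangle|;\xi>0]=1$, by central symmetry. So its norm is at most $1$, which is (i).

(ii) Let $N$ be the left side, and assume $N>0$. Put
$$h_j=\frac{2y_j^++y_R^+}{\sqrt{3N}},\qquad H(g)=\max_{j\in R}\langle h_j,g\rangle.$$
By Cauchy–Schwarz $\|h_j\|\le1$, so $H$ is $1$-Lipschitz. For any $\beta>0$,
$$\sqrt{N/3}=\sum_{j\in R}\langle h_j,y_j^+\rangle\le\sqrt{2\pi}\,\mathbb E[Hf_R;\xi>0]\le\beta a_R+\tfrac12\sqrt{2\pi}\,\mathbb E(H-\beta|\xi|)_+.\tag{6}$$
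We claim that for all $\beta\ge\beta_0:=1/\sqrt3$,
$$\sqrt{2\pi}\,\mathbb E(H-\beta|\xi|)_+\le\sqrt{2\pi}\,\mathbb E(g_1-\beta|\xi|)_+=\sqrt{1+\beta^2}-\beta.\tag{7}$$
The equality is a computation in polar coordinates.

First take $\beta=\beta_0$. Apply (2) to the two vectors $(\pm\beta_0,-y_R^+/\sqrt{3N})$ together with $(0,2y_j^+/\sqrt{3N})$ for $j\in R$. Their squared norms sum to $4/3$. Their maximum score differs from $\max(\beta_0|\xi|,H)$ by a linear function, so $\sqrt{2\pi}\,\mathbb E\max(\beta_0|\xi|,H)\le\sqrt3$. Subtracting $\sqrt{2\pi}\,\beta_0\mathbb E|\xi|=2\beta_0$ gives (7) at $\beta_0$.

Now take $\beta>\beta_0$. With $\Delta(t)=\Pr(H>t)-\Psi(t)$ and $K_\beta(t)=\Pr(\beta|\xi|\le t)$, claim (7) says that $\int_0^\infty\Delta K_\beta\le0$. By isoperimetry there is $t_0\in[0,\infty]$ such that $\Delta\ge0$ on $(0,t_0)$ and $\Delta\le0$ on $(t_0,\infty)$. The ratio $J=K_\beta/K_{\beta_0}$ is bounded, and it is increasing because $K_\beta'/K_{\beta_0}'$ is increasing. Therefore
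$$\int_0^\infty\Delta K_\beta=\int_0^\infty\Delta\,J\,K_{\beta_0}\le J(t_0)\int_0^\infty\Delta K_{\beta_0}\le0.$$
This proves (7). Substituting it in (6) and minimizing over $\beta\ge\beta_0$ gives $\sqrt{N/3}\le\eta(a_R)$. ∎

### 4.2 The inequality for a single Gaussian

Adding zero functions if needed, order the parts so that $s_1=\max_js_j$ and $s_2=\min_js_j$. Let $R$ be the set of remaining indices. Put
$$\alpha_1=1-s_1,\qquad\alpha_2=1+s_2,\qquad\alpha=\alpha_1+\alpha_2,$$
$$\sigma=|s_R|=|\alpha_1-\alpha_2|,\qquad\Sigma=\sum_{j\in R}|s_j|,\qquad P=\sum_{j\in R}s_j^2.$$
Then $a_R\le\alpha_1$, $b_R\le\alpha_2$, and $\sigma^2,P\le\Sigma^2$. Moreover,
$$0\le\alpha\le\epsilon=2\alpha-\tfrac12\alpha^2-\tfrac12\sigma^2-P.\tag{8}$$
To see that $\alpha\le\epsilon$, note that $\sum_j(s_j)_\pm\le1$, so $\sum_js_j^2\le s_1-s_2$.

**Lemma 4.2.** *If $T>1.46\,\epsilon$, then $\epsilon<0.5435$, $\ 0<\alpha<0.396$ and $\Sigma\le\frac89\alpha$. If in addition $\epsilon\le0.3$, then $\alpha<0.175$ and $2\alpha-\epsilon\le\frac12\epsilon^2$.*

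*Proof.* The bound on $\epsilon$ follows from (3). Let $\zeta=\sum_j\min(a_j,b_j)=(\alpha-\Sigma)/2$ and $c_j=\max(a_j,b_j)$. Since $\sum c_j=2-\zeta$ and $c_j\ge|s_j|$, we have $\sum c_j(1-c_j)\le\epsilon-\zeta$. Lemma 4.1(i) and Minkowski's inequality give
$$\sqrt T\le\sqrt\zeta+\sqrt{\epsilon-\zeta}.$$
As $2\sqrt{17}/18<0.46$, this forces $\epsilon>0$ and $\zeta>\epsilon/18$. Hence $\alpha>0$ and $\Sigma\le\alpha-\epsilon/9\le\frac89\alpha$. By (8),
$$2\alpha-\tfrac12\alpha^2\le\epsilon+\tfrac32(\alpha-\epsilon/9)^2.$$
The right side increases with $\epsilon$, and the right side minus the left is convex in $\alpha$. With $\epsilon=0.5435$, the inequality fails at $\alpha=0.396$ and at $\alpha=0.5435$. With $\epsilon=0.3$, it fails at $\alpha=0.175$ and at $\alpha=0.3$. Since $\alpha\le\epsilon$, both bounds on $\alpha$ follow.

Suppose $\alpha<0.175$. From $\Sigma\le\frac89\alpha$ and (8) we get $\epsilon\ge1.7\alpha$, and hence $\Sigma\le0.812\alpha$. Using (8) again, $2\alpha-\epsilon\le\frac32\alpha^2$. So $\epsilon\ge1.737\alpha>\sqrt3\,\alpha$, and $2\alpha-\epsilon\le\frac12\epsilon^2$. ∎

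*Proof of Proposition 2.3.* The quantity $T-\epsilon$ is invariant under rotations, and the claimed bound on it increases with $\epsilon$. We may therefore rotate so that $e_1$ is a top eigenvector of $\sum_jz_jz_j^\top$. Then $\sum_js_jy_j=0$. We may also assume $T>1.46\,\epsilon$, so that Lemma 4.2 applies.

*Step 1: removing the two extreme parts.* Let
$$\Gamma_0=P+\tfrac12\sigma^2,\qquad\Gamma=\sum_{j\in R}\|y_j\|^2+\tfrac12\|y_R\|^2.$$
Since the moments sum to zero, $2-\epsilon-\Gamma_0=\frac12(s_1-s_2)^2$ and $T-\Gamma=\frac12\|y_1-y_2\|^2$. The relation $\sum s_jy_j=0$ becomes
$$\tfrac12(s_1-s_2)(y_1-y_2)=-\tfrac12s_Ry_R-\sum_{j\in R}s_jy_j.$$
Cauchy–Schwarz gives $(2-\epsilon-\Gamma_0)(T-\Gamma)\le\Gamma_0\Gamma$. Rearranging and using (3),
$$T\le\Gamma+\frac T{2-\epsilon}\,\Gamma_0\le\Gamma+\Big(\frac{9/4}{2-\epsilon}-1\Big)\Gamma_0.\tag{9}$$

*Step 2: a bound for small $P$.* The quantity $\sqrt\Gamma$ is a norm of the list $(y_j)_{j\in R}$. By the triangle inequality, Lemma 4.1(ii) and (5),
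$$\begin{aligned}\Gamma&\le\tfrac32\big(\eta(\alpha_1)+\eta(\alpha_2)\big)^2=3\eta(\alpha_1)^2+3\eta(\alpha_2)^2-\tfrac32\big(\eta(\alpha_1)-\eta(\alpha_2)\big)^2\\&\le3\alpha-\tfrac32\alpha^2-2\sigma^2+(\alpha+\sigma-\tfrac12)_+^2.\end{aligned}$$
Since $\alpha<0.396$ and $\sigma\le\frac89\alpha$, we have $\alpha+\sigma-\frac12\le\sigma/\sqrt2$. Thus
$$\Gamma\le3\alpha-\tfrac32\alpha^2-\tfrac32\sigma^2.\tag{10}$$

*Step 3: a bound for large $P$.* For $a,b\in[0,1]$ put $x=(\sqrt a+\sqrt b)^2$ and $x'=(\sqrt a-\sqrt b)^2$. Then $x+x'=2(a+b)$ and $xx'=(a-b)^2$. Using $\sqrt{(1-a)(1-b)}\le1-\frac{a+b}2$,
$$\Big(\sqrt{a(1-a)}+\sqrt{b(1-b)}\Big)^2\le x-\tfrac14x^2-\tfrac34(a-b)^2.\tag{11}$$
By AM–GM, $x'+\frac14x^2\ge3(x^2x'^2/16)^{1/3}\ge1.19|a-b|^{4/3}$. Apply Lemma 4.1(i) and (11) to each $j\in R$, and use $\sum_{j\in R}|s_j|^{4/3}\ge P^{2/3}$:
$$\sum_{j\in R}\|y_j\|^2\le2\alpha-1.19P^{2/3}-\tfrac34P.$$
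For $(a,b)=(a_R,b_R)$ we have $x\le2\alpha-\sigma^2/(2\alpha)$. Bounding $x-x^2/4$ by its tangent at $2\alpha$ gives $\|y_R\|^2\le2\alpha-\alpha^2-(\frac1{2\alpha}+\frac14)\sigma^2$. Altogether,
$$\Gamma\le3\alpha-\tfrac12\alpha^2-\Big(\frac1{4\alpha}+\frac18\Big)\sigma^2-1.19P^{2/3}-\tfrac34P.\tag{12}$$

*Step 4: $\alpha<0.15$.* Suppose instead that $\alpha\in[0.15,0.4]$, and let $t=\sigma^2/\alpha^2\in[0,0.8]$. The coefficient of $\Gamma_0$ in (9) is below $0.55$. So $T>1.46\,\epsilon$ and (8) imply
$$\Gamma>2.92\alpha-0.73\alpha^2-1.005\sigma^2-2.01P.$$
Comparing this with (10) and with (12) gives
$$P>\alpha^2\big(0.383-0.04/\alpha+0.246t\big),$$
$$1.19P^{2/3}-1.26P<0.08\alpha+\alpha^2(0.23+0.255t).$$
The first inequality and $P\le0.8\alpha^2$ place $P^{1/6}$ in $[0.37,0.71]$. On that interval the concave function $1.19x-1.26x^3$ exceeds $0.375$. So the left side of the second inequality is at least $0.375\sqrt P$, and
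$$0.375\sqrt{0.383-0.04/\alpha+0.246t}<0.08+\alpha(0.23+0.255t).$$
The left side minus the right is concave in each of $\alpha$ and $t$ separately. The inequality must therefore hold at a corner of the rectangle. It fails at all four:

| $(\alpha,t)$ | $(0.15,\,0)$ | $(0.15,\,0.8)$ | $(0.4,\,0)$ | $(0.4,\,0.8)$ |
|---|---|---|---|---|
| left side is at least | 0.127 | 0.209 | 0.199 | 0.259 |
| right side is at most | 0.115 | 0.146 | 0.172 | 0.254 |

*Step 5: conclusion.* Now $2-\epsilon\ge\frac12(2-\alpha)^2>1.71$, so the coefficient in (9) is below $0.32$. Combining (8) and (9) with (10) and with (12),
$$T-\tfrac32\epsilon\le\min\Big\{-\tfrac34\alpha^2+1.82P,\quad\tfrac14\alpha^2-1.19P^{2/3}+1.07P\Big\}.$$
For $0\le P\le\alpha^2$, the first expression increases with $P$ and the second decreases. At $P=0.115\alpha^2$ they are at most $-0.54\alpha^2$ and $-0.62\alpha^2$ respectively, the latter because $\alpha<0.15$. Since $\epsilon\le2\alpha$, we conclude that $T-\frac32\epsilon\le-0.54\alpha^2\le-\frac2{15}\epsilon^2$. ∎

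### 4.3 From the Gaussian to the mixture

The next lemma uses the crossing criterion of Karlin and Novikoff [KN63].

**Lemma 4.3.** *Let $m>m'\ge0$. For every soft partition under $\nu_m$, there is one under $\nu_{m'}$ with the same $s_j$ and with each $y_j$ multiplied by $M(m)/M(m')$.*

*Proof.* Let $U=\xi/M(m)$ under $\nu_m$, and define $U'$ likewise for $m'$. Both $|U|$ and $|U'|$ have mean $1$. As a function of $v=t^2$, the logarithm of the ratio of their densities at $t$ is a decreasing affine function plus
$$\log\cosh(b\sqrt v)-\log\cosh(b'\sqrt v),\qquad b=mM(m)>b'=m'M(m').$$
This is concave in $v$, as one sees factor by factor from $\cosh x=\prod_{k\ge1}\big(1+\frac{4x^2}{(2k-1)^2\pi^2}\big)$. So the density of $|U|$ exceeds that of $|U'|$ exactly on a bounded interval.

Given a convex $\psi$, subtract the affine function that agrees with it at the ends of this interval. The difference is nonpositive inside the interval and nonnegative outside, so $\mathbb E\psi(|U|)\le\mathbb E\psi(|U'|)$. Applying this to $\psi(t)+\psi(-t)$ gives $\mathbb E\psi(U)\le\mathbb E\psi(U')$.

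Take a coupling with $\mathbb E[U'\mid U]=U$, independent of $g$. The functions $\mathbb E[f_j\mid U',g]$ form the required soft partition. ∎

*Proof of Theorem 2.2.* Write $M=M(m)$. The density of $\xi$ is $\pi_m(t)=\varphi(m)e^{-t^2/2}\cosh(mt)$.

Suppose $m<m_\star$. Let $D=\{|\xi|<\delta g_1\}$, and split the complement of $D$ by the sign of $\xi$. As $\delta\to0$,
$$\mathbb E[|\xi|;D]=\tfrac12\varphi(m)\delta^2+O(\delta^4),\qquad\mathbb E[g_1;D]=\varphi(m)\delta+O(\delta^3).$$
The value of this partition is
$$\tfrac12\big(M-\mathbb E[|\xi|;D]\big)^2+\tfrac32\,\mathbb E[g_1;D]^2=\tfrac12M^2+\tfrac12\varphi(m)\big(3\varphi(m)-M\big)\delta^2+O(\delta^4).$$
This exceeds $M^2/2$ for small $\delta$.

For $m\ge m_\star$, Lemma 4.3 reduces the claim to $m=m_\star$. Put $\kappa=1-m_\star^2$ and $r=2/(3\kappa)$. From $0.657<m_\star<0.658$ we get
$$\frac{M^2}{M(0)^2}=\frac\pi2M^2>1.4601,\qquad1.17<r<1.176.$$
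Suppose, for a contradiction, that a soft partition has $T>\epsilon-10^{-5}\epsilon^2$. Define $\alpha_1,\alpha_2,\alpha,P$ from its $s_j$ as in Section 4.2.

*First comparison.* Lemma 4.3 with $m'=0$ gives a Gaussian soft partition with the same $s_j$ and with gain $\frac\pi2M^2T>1.46\,\epsilon$. Proposition 2.3 then forces $\epsilon<0.3$. By Lemma 4.2,
$$\alpha<0.175,\qquad q:=2\alpha-\epsilon=\alpha_1^2+\alpha_2^2+P\le\tfrac12\epsilon^2.$$

*Second comparison.* Since $\cosh x\le e^{x^2/2}$, we have $\pi_m(t)\le\tilde\pi(t):=\varphi(m)e^{-\kappa t^2/2}$. The identity $M=3\varphi(m)$ gives $\frac2M\int_0^\infty t\,\tilde\pi(t)\,dt=r$.

Extend the soft partition to the measure $\tilde\pi(t)\,dt\otimes\mathcal N(0,I_{d-1})$ by giving the excess mass to part $1$ where $t>0$ and to part $2$ where $t<0$. This adds $r-1$ to $s_1$, subtracts $r-1$ from $s_2$, and changes no other moment.

After the substitution $t=t'/\sqrt\kappa$, the new measure is $\varphi(m)\sqrt{2\pi/\kappa}$ times $\gamma$. We obtain a Gaussian soft partition with normalized moments
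$$\tilde s_1=1-\frac{\alpha_1}r,\qquad\tilde s_2=-1+\frac{\alpha_2}r,\qquad\tilde s_j=\frac{s_j}r\ \ (j\ge3),\qquad\tilde y_j=\sqrt{\frac3{2r}}\;y_j.$$
Its loss is $\tilde\epsilon=2\alpha/r-q/r^2<0.3$, and $r\tilde\epsilon=\epsilon+q(r-1)/r\ge\epsilon$. Proposition 2.3 now gives
$$T\le r\tilde\epsilon-\tfrac4{45}r\tilde\epsilon^2\le\epsilon+\frac1r\Big((r-1)q-\tfrac4{45}\epsilon^2\Big)\le\epsilon-\frac{4/45-0.088}{1.176}\,\epsilon^2.$$
The last coefficient exceeds $7\cdot10^{-4}$, a contradiction. ∎

### 4.4 Linearizing the modularity

Working in the $\infty\to1$ norm lets us cover all of (1) without logarithmic losses.

**Lemma 4.4.** *Let $t=\Omega(1)$ with $t^6=o(d)$, and let $\lambda=\varphi(t)/\sqrt d$. Then*
$$\mathbb 1[\langle x,x'\rangle\ge t\sqrt d]=p_0+a(x)+a(x')+\lambda\langle x,x'\rangle+E(x,x'),$$
*where $p_0\sim\Psi(t)$ and, with respect to $\nu_m$, $\ \|a\|_2=O(\lambda t)$ and $\|E\|_{\infty\to1}=o(\lambda)$.*

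*Proof.* The density $d\nu_m/d\gamma$ has squared $L^2(\gamma)$ norm $\cosh(m^2)=O(1)$. So it suffices to show that $\|a\|_{L^4(\gamma)}=O(\lambda t)$ and that $E$ has operator norm $o(\lambda)$ on $L^2(\gamma)$.

Write $x=\sqrt d\,e^\rho\theta$ with $\theta\in S^{d-1}$. Under $\gamma$, we have $\|\rho\|_4=O(d^{-1/2})$ and $\Pr(|\rho|>d^{-1/3})\le e^{-\Omega(d^{1/3})}$. The indicator equals $\mathbb 1[\langle\theta,\theta'\rangle\ge s]$, where $z=\rho+\rho'$ and $s=te^{-z}/\sqrt d$. Let $\psi(z)=\lambda_0(s)$, and define $p_0=\psi(0)$ and $a(x)=\psi'(0)\rho$. The formula for $\omega$ gives $p_0\sim\Psi(t)$, since $t^4=o(d)$.

For $|z|\le2d^{-1/3}$ we have $ds^2=t^2+o(1)$ and $ds^4=o(1)$, so $\omega(s)\sim\sqrt d\,\varphi(t)$ uniformly. Hence
$$\lambda_1(s)\sim\lambda,\qquad\psi'(z)=s\,\omega(s)=O(t\varphi(t)),\qquad\psi''(z)=O(t^3\varphi(t)).$$
This gives the bound on $a$.

Fix radii with $|\rho|,|\rho'|\le d^{-1/3}$, and view $E$ as an operator on the sphere. Its eigenvalue is $O(t^3\varphi(t)z^2)$ in degree $0$ and $\lambda_1(s)-\lambda e^z=o(\lambda)$ in degree $1$. In all higher degrees it is $o(\lambda)$, by (4). By Cauchy–Schwarz in the radii, this part of $E$ has operator norm $o(\lambda)+O(t^3\varphi(t)/d)=o(\lambda)$.

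The remaining radii contribute Hilbert–Schmidt norm at most $\|E\|_4\,e^{-\Omega(d^{1/3})}$. This is $o(\lambda)$ because $\|E\|_4=O(1)$ and $t^2=o(d^{1/3})$. ∎

The next lemma adapts the argument of Rudelson and Vershynin [RV07] for cut norms of random submatrices.

**Lemma 4.5.** *Let $X_1,\dots,X_n$ be independent with law $\nu$, let $E\in L^2(\nu^2)$ be symmetric, and let $E_n=(E(X_i,X_j)\mathbb 1_{i\ne j})_{ij}$. Then*
$$\mathbb E\|E_n\|_{\infty\to1}\le4n^2\|E\|_{\infty\to1}+16n^{3/2}\|E\|_2.$$

*Proof.* The matrix $E_n$ is four times the average of its blocks $I\times I^c$ over uniform $I\subseteq[n]$. So we bound one such block.

For a finite measure $\pi$, a kernel $K$ and a set $J\subseteq[n]$, symmetrization and contraction give
$$\mathbb E\sup_{|\phi|\le1}\sum_{j\in J}\Big|\int\phi\,K(\cdot,X_j)\,d\pi\Big|\le n\sup_{|\phi|\le1}\mathbb E\Big|\int\phi\,K(\cdot,X)\,d\pi\Big|+2\sqrt n\int\|K(w,\cdot)\|_2\,d\pi(w).$$
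Apply this conditionally on $(X_i)_{i\in I}$, with $J=I^c$ and $\pi$ the counting measure on $I$. The last term has expectation at most $2n^{3/2}\|E\|_2$. By duality, the supremum on the right equals $\sup_{|\phi|\le1}\sum_{i\in I}|\int\phi\,E(\cdot,X_i)\,d\nu|$. A second application, with $J=I$ and $\pi=\nu$, bounds its expectation by $n\|E\|_{\infty\to1}+2\sqrt n\|E\|_2$. ∎

*Proof of Proposition 2.1.* Let $L=\log(1/p)$. By Lemma 4.4, any threshold $t$ with $\Omega(1)\le t\le2\sqrt L$ gives edge probability $(1+o(1))\Psi(t)$. By monotonicity, $t=\tau\sqrt d$ lies in this range. So $p\sim\Psi(t)$, $\ t\asymp\sqrt L$ and $\lambda\asymp p\sqrt{L/d}$.

The triangle inequality gives $\|E\|_2=O(\sqrt p)$, and (1) gives $n^{3/2}\sqrt p=o(n^2\lambda)$. Let $\mathbf X$ have rows $X_i$, and let $\mathbf a=(a(X_i))_i$. By Lemma 4.5, with high probability
$$\big\|A-p_0\mathbf 1\mathbf 1^\top-\mathbf a\mathbf 1^\top-\mathbf 1\mathbf a^\top-\lambda\mathbf X\mathbf X^\top\big\|_{\infty\to1}=o(n^2\lambda).$$
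Here the diagonal contributes $O(np+nd\lambda)=o(n^2\lambda)$ in expectation, since $d=o(n)$. We also have $\|\mathbf X\|_{\rm op}=O(\sqrt n)$ and $\|\mathbf X^\top\mathbf 1\|=o(n)$ with high probability, and $\|\mathbf a\|_1=O_{\mathbb P}(n\lambda t)$. It follows that $W\sim n^2p$.

For $v\in\{\pm1\}^n$, let $\bar v$ be its projection orthogonal to $\mathbf 1$. Uniformly in $v$,
$$\bar v^\top A\bar v=\lambda\|\mathbf X^\top v\|^2+o(n^2\lambda),\qquad\frac{(\bar v^\top A\mathbf 1)^2}W=O_{\mathbb P}\Big(n^2\lambda\,\frac{t^3}{\sqrt d}\Big)=o(n^2\lambda).\tag{13}$$
The matrix $B=A-A\mathbf 1\mathbf 1^\top A/W$ annihilates $\mathbf 1$. Hence $v^\top Bv=\bar v^\top B\bar v=\lambda\|\mathbf X^\top v\|^2+o(n^2\lambda)$.

Finally, let $v$ take an independent uniform sign on each part of $\mathcal P$. Averaging over these signs gives $W\,Q(\mathcal P)=n^2\lambda(\hat F(\mathcal P)+o(1))$. ∎

### 4.5 The optimal partitions

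Write $M=M(m)$ and $\xi_i=X_i(1)$. The following four facts hold with high probability, uniformly over the sets and partitions involved.

**(F1) Small parts are negligible.** Gaussian concentration and a union bound over sets of each size show that, for $|S|=wn$,
$$\|\hat z(S)\|^2\le Cw\big(d/n+w\log(e/w)\big).$$
So the parts of size at most $2\delta n$ contribute $O(\delta\log(1/\delta))+o(1)$ to $\hat F$. Merge the parts of size at most $\delta n$ into groups of size between $\delta n$ and $2\delta n$, with one group possibly smaller. This leaves at most $1+1/\delta$ parts and changes $\hat F$ by $O(\delta\log(1/\delta))+o(1)$.

**(F2) Sample and population moments agree.** Fix $k$. The tuples $(z_1,\dots,z_k)$ achieved by soft partitions form a convex set with support function $v\mapsto\mathbb E\max_j\langle v_j,X\rangle$. The same holds for the empirical measure. Use symmetrization, the identity $2\max(a,b)=a+b+|a-b|$, and contraction. They show that the supremum over the unit ball of the difference of the two support functions has expectation $O_k(\sqrt{d/n})$. So the two sets are at Hausdorff distance $o(1)$.

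A population moment $z$ with direction $\theta$ satisfies
$$\|z\|\le\mathbb E\langle\theta,X\rangle_+=\tfrac12M(m|\theta_1|).\tag{14}$$
In particular, $\|\hat z(S)\|\le M/2+o(1)$ for all $S$.

**(F3) A nearly maximal first coordinate determines the set.** Suppose $\hat z(S)_1\ge\frac M2(1-\alpha)$. Since $\frac1n\sum_i(\xi_i)_+\to M/2$, we get $\frac1n\sum_{i\in S\triangle V_+}|\xi_i|\le M\alpha/2+o(1)$. The density of $\xi$ is bounded, so $|S\triangle V_+|\le(O(\sqrt\alpha)+o(1))n$. The analogous statement holds for $V_-$.

**(F4) Continuity.** Moving $\delta n$ vertices changes $\sqrt{\hat F}$ by at most $\|\mathbf X\|_{\rm op}\sqrt{2\delta n}/n=O(\sqrt\delta)$.

*Proof of Theorem 1.5.* Facts (F1) and (F2) give $\max\hat F\le F(m)+o(1)$. For the reverse inequality, fix a nearly optimal soft partition in a fixed dimension and apply the law of large numbers. The empirical value is a convex function of the weights $f_j(X_i)$, so some genuine partition of $[n]$ does at least as well. Now apply Proposition 2.1 and Theorem 2.2. ∎

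*Proof of Theorem 1.4.* (a) By Proposition 2.1 and Theorem 1.5, $\hat F(\mathcal P)\ge M^2/2-o(1)$. Fix a small $\delta$, merge the small parts as in (F1), and pass to a population soft partition by (F2). Theorem 2.2 shows that this soft partition has $\epsilon^2=O(\delta\log(1/\delta))+o(1)$.

The bound $\alpha\le\epsilon$ in (8) holds for every $m$. So by (F3), two parts of the merged partition differ from $V_+$ and $V_-$ on a fraction of the vertices that tends to $0$ with $\delta$. These two parts are larger than $2\delta n$, so they are parts of $\mathcal P$. Now let $\delta\to0$.

(b) Let $\Delta=F(m)-M^2/2>0$. For small $c$, Proposition 2.1 and Theorem 1.5 give $\hat F(\mathcal P)\ge M^2/2+\Delta/2$. If at most two parts had size at least $cn$, then (F1) and (F2) would give
$$\hat F(\mathcal P)\le M^2/2+O(c\log(1/c))+o(1),$$
which is impossible for small $c$.

Next let $\mathcal P'$ refine $\{V_+,V_-\}$. Averaging over random signs on its parts gives
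$$\sum_{S\in\mathcal P',\,S\subseteq V_+}\|\hat z(S)\|^2\le\sup_{\|\theta\|=1}\Big(\frac1n\sum_{i\in V_+}|\langle\theta,X_i\rangle|\Big)^2\le\frac{M^2}4+o(1).$$
The last step uses symmetrization and contraction, together with $\mathbb E[|\langle\theta,X\rangle|;\xi>0]=\frac12M(m|\theta_1|)$. The same bound holds for $V_-$, so $\hat F(\mathcal P')\le M^2/2+o(1)$. By (F4), $\mathcal P$ is at distance at least $cn$ from $\mathcal P'$ once $c$ is small. ∎

*Proof of Theorem 1.6.* Since $\hat z([n])=o(1)$, a two-part partition $\{S,S^c\}$ has $\hat F=2\|\hat z(S)\|^2+o(1)$. By Proposition 2.1 and comparison with $V_+$, the best such partition has $\|\hat z(S)\|\ge M/2-o(1)$.

A minimum bisection satisfies the same bound. Indeed, it maximizes $v^\top Av$ over balanced sign vectors, so (13) applies, and $\{V_+,V_-\}$ can be balanced by moving $o(n)$ vertices.

Because $m>0$ and $M(\cdot)$ is strictly increasing, (F2) and (14) force $\hat z(S)=\pm\frac M2e_1+o(1)$. Fact (F3) completes the proof. ∎
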